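\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{A Short Proof of the Regret Bound for Representation Learning\\ in Linear Bandits and Linear RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a one-page proof of the main theorem of Hu, Chen, Jin, Li and Wang (2021): on $M$ linear bandits of dimension $d$ that share a $k$-dimensional representation, the algorithm MTLR-OFUL has regret $\tilde O(M\sqrt{dkT}+d\sqrt{kMT})$ over $T$ steps, even with adversarial action sets. Earlier proofs take a union bound over a net and then control how the noise interacts with the rounding error. We instead average one exponential supermartingale over the two factors of a low-rank matrix. The noise term is bilinear in the factors, so a local average reproduces it exactly, and one application of Ville's inequality suffices. The same lemma gives the upper bounds for misspecified bandits and for multi-task linear RL. We also show by counterexample that two details of the original statement need correction.
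\end{abstract}

\section{Introduction}

In multi-task representation learning, several tasks pool their data to learn features that they all use. \citet{hu2021} showed that pooling helps even when the learner must explore. They considered $M$ linear bandits whose parameters lie in an unknown $k$-dimensional subspace of $\R^d$. Their algorithm MTLR-OFUL has regret $\tilde O(M\sqrt{dkT}+d\sqrt{kMT})$, against $\tilde O(Md\sqrt T)$ for separate learners.\footnote{$\tilde O$ suppresses polylogarithmic factors in the problem parameters and in $1/\delta$.}

The difficulty is to show that rank-constrained least squares on adaptively collected data has squared error $\tilde O(k(d+M))$. Hu et al.\ prove a multi-task self-normalized inequality for a fixed subspace, extend it to a net of subspaces, and estimate two perturbation terms. The shortest route we know in the literature skips the self-normalized inequality. It applies the least-squares argument of \citet{russo2013} to a net of parameters, as \citet{lu2022} do. Written out for low-rank matrices, it still has four steps:
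\begin{enumerate}
\item construct a net and bound its size;
\item apply an exponential martingale bound at each net point, with a union bound;
\item bound the size of the noise on a second event;
\item use that bound to pass from the net to the estimator.
\end{enumerate}

Our proof applies the martingale bound once and needs none of the other steps. We write a matrix as $BW$ and average the exponential supermartingale over all pairs $(B,W)$ in a cube. To bound its value at a given pair, we restrict the average to a small cube centered there and use Jensen's inequality. The mean of $BW$ over the small cube equals its value at the center, so the noise causes no approximation error. What remains is the variance of a sum of three terms.

Appendices~\ref{app:uniform}--\ref{app:main} contain the entire proof of the bandit theorem, including the usual potential argument. Besides Ville's inequality, it uses only elementary integration and linear algebra. We then derive the two extensions of Hu et al., to misspecified rewards and to episodic RL, from the same lemma.

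The algorithm and the rate are those of Hu et al. We put no condition on the conditioning of the action sets, the diversity of the tasks, or the relative sizes of $d$, $M$ and $T$. We correct two details of their statement. We state the joint sub-Gaussian condition that their proof uses tacitly, and we restore a logarithm missing from their numerical confidence radius. Section~\ref{sec:corrections} shows that the regret bound is false if either correction is dropped.

\section{Preliminaries}

\subsection{Multi-Task Linear Bandit}

The columns of a matrix $A\in\R^{d\times M}$ are written $a_1,\dots,a_M$, and similarly for other letters. Vector norms are Euclidean. Let
\[
\cR_r=\{A\in\R^{d\times M}:\ \operatorname{rank}A\le r,\ \|a_i\|\le1\text{ for all }i\}.
\]
At step $t\in[T]$, each task $i\in[M]$ presents an action set $\mathcal A_{t,i}$, which an adversary may choose using the past. The learner picks $x_{t,i}\in\mathcal A_{t,i}$ for every $i$ and then observes $y_{t,i}=x_{t,i}^\top\theta_i+\eta_{t,i}$. Its regret is
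\[
\Reg(T)=\sum_{t=1}^T\sum_{i=1}^M\Big(\max_{x\in\mathcal A_{t,i}}x^\top\theta_i-x_{t,i}^\top\theta_i\Big).
\]
As in \citet{hu2021}, the maxima in the model and the algorithms are taken to be attained. Ties may be broken by any measurable rule.

\begin{assumption}\label{as:rank}
$\Theta=[\theta_1,\dots,\theta_M]\in\cR_k$, and every action has norm at most $1$.
\end{assumption}

\begin{assumption}\label{as:noise}
There is a filtration $(F_t)$ such that $x_{t,i}$ is $F_{t-1}$-measurable, $\eta_{t,i}$ is $F_t$-measurable, and
\[
\E\Big[\exp\Big(\sum_{i=1}^M u_i\eta_{t,i}\Big)\,\Big|\,F_{t-1}\Big]\le e^{\|u\|^2/2}
\qquad\text{for every $F_{t-1}$-measurable }u\in\R^M .
\]
\end{assumption}

Assumption~\ref{as:noise} holds, for example, when the $M$ noises are conditionally independent and $1$-sub-Gaussian.

We stack the data from before step $t$ into vectors $y_{<t},\eta_{<t}\in\R^{(t-1)M}$. Define a linear map by $X_tA=(x_{s,i}^\top a_i)_{s<t,\,i\in[M]}$, so that $y_{<t}=X_t\Theta+\eta_{<t}$. Finally, let
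\[
\Lambda_{t,i}=I+\sum_{s<t}x_{s,i}x_{s,i}^\top,
\qquad
\|A\|_t^2=\sum_{i=1}^M a_i^\top\Lambda_{t,i}a_i=\|X_tA\|^2+\|A\|_F^2 .
\]

\subsection{Multi-Task Linear RL}

This subsection is needed only for Section~\ref{sec:rl}. There are $M$ episodic MDPs of horizon $H$ with common states, actions and features $\phi(s,a)\in\R^d$, where $\|\phi(s,a)\|\le1$. For $\theta\in\R^d$, put $Q_\theta(s,a)=\phi(s,a)^\top\theta$ and $V_\theta(s)=\max_aQ_\theta(s,a)$. The Bellman operator of task $i$ at step $h$ is
\[
\cT_h^iQ(s,a)=r_h^i(s,a)+\E_{s'\sim p_h^i(\cdot\mid s,a)}\max_{a'}Q(s',a').
\]
The learner knows parameter sets $\cP_1,\dots,\cP_H\subseteq D\cR_k$, where $D\ge1$ is a constant, and $\cP_{H+1}=\{0\}$. At step $h$ of episode $t$, task $i$ has state $s_{ht}^i$, action $a_{ht}^i$ and reward $R_{ht}^i$. Let $\cF_{ht}$ be the history up to the choice of these actions. The assumptions of Hu et al.\ read as follows.

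\begin{assumption}\label{as:ibe}
For each $h$ and $\Theta'\in\cP_{h+1}$ there is a matrix $\Gamma_h(\Theta')\in\cP_h$ whose columns $\gamma_i$ satisfy $\|Q_{\gamma_i}-\cT_h^iQ_{\theta_i'}\|_\infty\le\cI$ for all $i$.
\end{assumption}

\begin{assumption}\label{as:rlnoise}
The action values of every policy lie in $[0,1]$. For each fixed $\Theta'\in\cP_{h+1}$, the centered variables
\[
z_{ht}^i(\Theta')=R_{ht}^i+V_{\theta_i'}(s_{h+1,t}^i)-\cT_h^iQ_{\theta_i'}(s_{ht}^i,a_{ht}^i),\qquad i\in[M],
\]
lie in $[-1,1]$ and are independent given $\cF_{ht}$.
\end{assumption}

The regret is $\Reg(T)=\sum_{t,i}(V_1^{i*}-V_1^{\pi_t^i})(s_{1t}^i)$. Here $V^{i*}$ is the optimal value of task $i$, and $V^{\pi_t^i}$ is the value of the policy used for that task in episode $t$.

\section{Related Work}

\paragraph{Multi-task Bandit Learning}
The three regret rates proved here are due to \citet{hu2021}. \citet{lu2022} treat general representation classes through covering numbers and eluder dimension, following \citet{russo2013}, and recover the bandit rate as a special case. \citet{yang2021}, \citet{yang2022} and \citet{lin2026} analyze other algorithms, under further conditions on the actions or the tasks.

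\paragraph{Covering Low-Rank Classes}
The standard net for low-rank matrices is that of \citet{candes2011}, and \citet{lu2021} use such a net for bandits. Nets are also the tool used for related problems with dependent data, as in \citet{modi2021} and \citet{sattar2026}.

\paragraph{Mixtures and PAC-Bayes Arguments}
Our proof combines known ideas. Averaging exponential supermartingales is the method of mixtures \citep{robbins1970,abbasi2011}; \citet{ziemann2024} and \citet{chugg2025} give variational versions. Three works are especially close.
\begin{itemize}
\item \citet{mai2015} put a uniform prior on the entries of two matrix factors, restrict it to a small cube, and use the vanishing of cross terms. They do so to bound the risk of a Bayesian matrix completion estimator from i.i.d.\ data.
\item \citet{zhivotovskiy2021}, building on \citet{catoni2017}, avoids nets in operator norm bounds by perturbing the two arguments of a bilinear form independently.
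\item \citet{lee2024}, following \citet{blum1999}, obtain confidence sequences by restricting a uniform mixture to a neighborhood of the maximum likelihood estimator. Their parameter set is convex. Their bound involves a random Lipschitz constant, which needs its own tail estimate when the noise is unbounded.
\end{itemize}
Our contribution is to observe that the cube of Mai and Alquier, centered at the estimation error inside a mixture supermartingale, gives the confidence set of Hu et al.\ directly.

\paragraph{Exploration in Bandits and RL}
The remaining steps are standard, and we include their proofs for completeness. Bounding the least-squares error by a linear term minus a quadratic one is the offset argument \citep{liang2015}. The passage from confidence sets to regret is that of \citet{dani2008} and \citet{abbasi2011}. The optimism and telescoping arguments for RL are those of \citet{zanette2020}, as adapted by Hu et al.

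\section{Main Results for Linear Bandits}\label{sec:bandits}

\subsection{Construction of Confidence Sets}

The estimator and the confidence set of Hu et al., with their choice $\lambda=1$ of regularizer, are
\begin{equation}\label{eq:set}
\hat\Theta_t\in\operatorname*{arg\,min}_{A\in\cR_k}\|y_{<t}-X_tA\|^2,
\qquad
\cC_t=\{A\in\cR_k:\ \|A-\hat\Theta_t\|_t^2\le L\}.
\end{equation}
Fix $\delta\in(0,1)$ and define
\[
\ell_t(A)=\langle\eta_{<t},X_tA\rangle-\tfrac12\|X_tA\|^2,
\qquad
\beta=k(d+M)\log(7T)+\log(1/\delta).
\]
The following lemma is the only probabilistic step in the bandit analysis.

\begin{lemma}\label{lem:uniform}
Suppose that Assumption~\ref{as:noise} holds and all $\|x_{t,i}\|\le1$. With probability at least $1-\delta$, we have $\ell_t(A)\le\beta$ for all $t\in[T]$ and all $A\in\cR_{2k}$.
\end{lemma}

The proof is in Appendix~\ref{app:uniform}. The two factors of $A$ have $2k(d+M)$ entries in total. Perturbing each entry at scale $T^{-1/2}$ lowers $\ell_t$ by at most $Mk/2$ on average, whatever the noise is. The perturbed pairs fill a fraction $(4T)^{-k(d+M)}$ of the large cube, which accounts for the main term of $\beta$.

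Taking $A=(\hat\Theta_t-\Theta)/2$ gives the confidence bound (Appendix~\ref{app:conf}).

\begin{lemma}\label{lem:conf}
Under Assumption~\ref{as:rank}, on the event of Lemma~\ref{lem:uniform}, $\|\hat\Theta_t-\Theta\|_t^2\le8\beta+4M$ for all $t\in[T]$.
\end{lemma}

\subsection{Algorithm and Regret}

At step $t$, MTLR-OFUL forms $\cC_t$ by \eqref{eq:set}, computes
\[
(\tilde\Theta_t,x_{t,1},\dots,x_{t,M})\in\operatorname*{arg\,max}_{A\in\cC_t,\ x_i\in\mathcal A_{t,i}}\ \sum_{i=1}^Mx_i^\top a_i,
\]
and plays $x_{t,i}$ in task $i$. The main theorem is the following.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:rank} and~\ref{as:noise} hold and $L\ge8\beta+4M$. With probability at least $1-\delta$, MTLR-OFUL satisfies
\[
\Reg(T)\le\sqrt{8LMdT\log(1+T/d)}.
\]
In particular, for $L=8\beta+4M$, or any larger radius of order $\tilde O(Mk+kd)$,
\[
\Reg(T)=\tilde O\big(M\sqrt{dkT}+d\sqrt{kMT}\big).
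\]
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\subsection{Misspecified Multi-Task Linear Bandits}

Now let $y_{t,i}=f_i(x_{t,i})+\eta_{t,i}$, where $|f_i(x)-x^\top\theta_i|\le\zeta$ for all actions $x$. Regret is measured with $f_i(x)$ in place of $x^\top\theta_i$. Only the radius has to change.

\begin{theorem}\label{thm:mis}
Suppose that Assumptions~\ref{as:rank} and~\ref{as:noise} hold, and let $L=16\beta+16MT\zeta^2+4M$. With probability at least $1-\delta$, MTLR-OFUL satisfies
\[
\Reg(T)\le2MT\zeta+\sqrt{8LMdT\log(1+T/d)}
=\tilde O\big(M\sqrt{dkT}+d\sqrt{kMT}+MT\sqrt d\,\zeta\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:mis}.

\subsection{Two Corrections to the Original Statement}\label{sec:corrections}

This subsection refers to the February 2021 version of \citet{hu2021}. It is not used in any proof of an upper bound.

First, Hu et al.\ state the sub-Gaussian condition for each task separately. Their Appendix~A.3 multiplies these bounds across tasks, and that step is exactly Assumption~\ref{as:noise}.

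Second, their main text takes $L=\tilde O(Mk+kd)$, as we do, but their Appendix~A.1 gives the value
\[
L_0=48\big(Mk+5kd\log(kMT)\big)+32\log(4MT)+76\log(1/\delta).
\]
The term $Mk$ comes from a log-determinant estimate that omits a logarithmic factor. Under their standing assumption $M,T\ge5$, Theorem~\ref{thm:main} applies to $L_0$ itself when $M\le d$. It applies for every $M$ once the term $Mk$ is multiplied by $\log(kMT)$.

\begin{proposition}\label{prop:counter}
Fix $\delta\in(0,1)$. In each of the following families, the stated regret of MTLR-OFUL occurs with probability tending to one as $M\to\infty$.
\begin{enumerate}
\item[(a)] Suppose that the noise is only required to be conditionally $1$-sub-Gaussian in each task. There are instances with $k=2$, $M=d$ and $T=2d^2$ on which any radius with $d\le L=\tilde O(d)$ gives regret $\Omega(d^4/L)$. The rate in Theorem~\ref{thm:main} would be $\tilde O(d^{5/2})$.
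\item[(b)] There are instances satisfying Assumptions~\ref{as:rank} and~\ref{as:noise}, with $k=1$, $d=2$ and $T=M^4$, on which $L=L_0$ gives regret $\Omega(M^4)$. The rate in Theorem~\ref{thm:main} would be $\tilde O(M^3)$.
\end{enumerate}
\end{proposition}

The constructions are in Appendix~\ref{app:counter}.

\section{Main Results for Linear RL}\label{sec:rl}

\subsection{Algorithm}

For each $h$, define $X_{ht}$ and $\|\cdot\|_{ht}$ as in the bandit case, with $x_{t,i}=\phi(s_{ht}^i,a_{ht}^i)$. For $\Theta'\in\cP_{h+1}$, let $\hat\Theta_{ht}(\Theta')$ be a least-squares fit over $D\cR_k$ to the targets
\[
\big(R_{hj}^i+V_{\theta_i'}(s_{h+1,j}^i)\big)_{j<t,\ i\in[M]} .
\]
In episode $t$, the algorithm MTLR-LSVI of Hu et al.\ chooses matrices $\bar\Theta_{ht}\in\cP_h$, with columns $\bar\theta_{ht}^i$, to maximize $\sum_iV_{\bar\theta_{1t}^i}(s_{1t}^i)$ subject to
\begin{equation}\label{eq:feasible}
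\|\bar\Theta_{ht}-\hat\Theta_{ht}(\bar\Theta_{h+1,t})\|_{ht}^2\le\alpha\qquad\text{for all }h\in[H].
\end{equation}
At step $h$, task $i$ then acts greedily with respect to $Q_{\bar\theta_{ht}^i}$.

\subsection{Regret Bound}

Put $n=\lceil4Dk\sqrt{dT}\,\rceil$ and
\[
\beta'=k(d+M)\log(7nT)+\log(2H/\delta),
\qquad
\alpha=16D\beta'+16M(\sqrt T\,\cI+2)^2+4MD^2 .
\]
This radius has the same order, $\tilde O(Mk+kd+MT\cI^2)$, as the one used by Hu et al.

\begin{theorem}\label{thm:rl}
Under Assumptions~\ref{as:ibe} and~\ref{as:rlnoise}, with probability at least $1-\delta$, MTLR-LSVI satisfies
\begin{align*}
\Reg(T)&\le2HMT\cI+H\sqrt{8\alpha MdT\log(1+T/d)}+4DM\sqrt{2HT\log(2/\delta)}\\
&=\tilde O\big(HM\sqrt{dkT}+Hd\sqrt{kMT}+HMT\sqrt d\,\cI\big).
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:rl}. The original argument uses one net for the regression error and another for the next-step value function. Lemma~\ref{lem:uniform} removes the first. We keep the second, because $V_\theta$ is not linear in $\theta$.

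\section{Conclusion}

The regret bound of MTLR-OFUL follows from one mixture supermartingale, a variance computation and the usual potential argument. The low-rank assumption enters only through a bilinear parametrization with $2k(d+M)$ bounded coordinates. We have not revisited the minimax lower bounds of Hu et al., or the computational cost of their algorithms.

\appendix
\section*{Appendices}

\section{Proofs for Section~\ref{sec:bandits}}

\subsection{Proof of Lemma~\ref{lem:uniform}}\label{app:uniform}

Put $p=2k(d+M)$, and regard a pair $(B,W)\in\R^{d\times2k}\times\R^{2k\times M}$ as a point of $\R^p$. For each fixed matrix $A$, Assumption~\ref{as:noise} with $u_i=x_{t,i}^\top a_i$ says that $e^{\ell_t(A)}$ is a supermartingale starting at $1$. By Tonelli's theorem, so is the average
\[
Z_t=4^{-p}\int_{[-2,2]^p}e^{\ell_t(BW)}\,dB\,dW .
\]
Ville's inequality states that a nonnegative supermartingale starting at $1$ never exceeds $1/\delta$, with probability at least $1-\delta$. Fix an outcome on which this holds for $(Z_t)$, a step $t\in[T]$, and a matrix $A\in\cR_{2k}$. From here on the data are constants.

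Write $A=BW$, where the nonzero columns of $B$ form an orthonormal basis of the column space of $A$, and $W=B^\top A$. Then $\|B\|_{\rm op}\le1$ and $\|w_i\|\le1$, so $(B,W)\in[-1,1]^p$. Draw $(G,N)$ uniformly from $[-T^{-1/2},T^{-1/2}]^p$ and set $A'=(B+G)(W+N)$. The entries of $(G,N)$ are independent and centered, with variance $\sigma^2=1/(3T)$. For $\|x\|\le1$,
\[
x^\top(a_i'-a_i)=x^\top Gw_i+x^\top Bn_i+x^\top Gn_i .
\]
The three terms are centered and uncorrelated, and their variances sum to at most $\sigma^2+\sigma^2+2k\sigma^4\le k/T$. Thus $\E X_tA'=X_tA$. Since this vector has fewer than $MT$ coordinates,
\[
\E\,\ell_t(A')=\ell_t(A)-\tfrac12\E\|X_t(A'-A)\|^2\ge\ell_t(A)-Mk/2 .
\]
The pair $(B+G,W+N)$ is uniform on a subcube of $[-2,2]^p$ of relative volume $(4T)^{-p/2}$. Restricting the integral to that subcube and applying Jensen's inequality gives
\[
1/\delta\ \ge\ Z_t\ \ge\ (4T)^{-p/2}\,\E\,e^{\ell_t(A')}\ \ge\ (4T)^{-k(d+M)}\,e^{\ell_t(A)-Mk/2}.
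\]
Taking logarithms and using $4\sqrt e<7$ yields $\ell_t(A)\le\beta$. \qed

\subsection{Proof of Lemma~\ref{lem:conf}}\label{app:conf}

Let $\Delta=\hat\Theta_t-\Theta$. Since $\hat\Theta_t$ fits the data at least as well as $\Theta$, we have $\|\eta_{<t}-X_t\Delta\|^2\le\|\eta_{<t}\|^2$, that is, $\langle\eta_{<t},X_t\Delta\rangle\ge\frac12\|X_t\Delta\|^2$. As $\Delta/2\in\cR_{2k}$,
\[
\beta\ge\ell_t(\Delta/2)=\tfrac12\langle\eta_{<t},X_t\Delta\rangle-\tfrac18\|X_t\Delta\|^2\ge\tfrac18\|X_t\Delta\|^2 .
\]
Together with $\|\Delta\|_F^2\le4M$, this proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $q_{t,i}=x_{t,i}^\top\Lambda_{t,i}^{-1}x_{t,i}\in[0,1]$. We have $\det\Lambda_{t+1,i}=(1+q_{t,i})\det\Lambda_{t,i}$ and $\operatorname{tr}\Lambda_{T+1,i}\le d+T$. The inequality $q\le2\log(1+q)$ on $[0,1]$ and the AM--GM inequality give
\[
\sum_{t=1}^Tq_{t,i}\le2\log\det\Lambda_{T+1,i}\le2d\log(1+T/d).
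\]
By Cauchy--Schwarz, any matrices $A_1,\dots,A_T$ with $\|A_t\|_t^2\le4L$ therefore satisfy
\begin{equation}\label{eq:potential}
\sum_{t,i}x_{t,i}^\top a_{t,i}\le\Big(\sum_t\|A_t\|_t^2\Big)^{1/2}\Big(\sum_{t,i}q_{t,i}\Big)^{1/2}\le\sqrt{8LMdT\log(1+T/d)} .
\end{equation}
On the event of Lemma~\ref{lem:uniform}, Lemma~\ref{lem:conf} gives $\Theta\in\cC_t$ for all $t$. The optimistic choice then ensures $\Reg(T)\le\sum_{t,i}x_{t,i}^\top(\tilde\theta_{t,i}-\theta_i)$, and the triangle inequality gives $\|\tilde\Theta_t-\Theta\|_t^2\le4L$. Apply \eqref{eq:potential} with $A_t=\tilde\Theta_t-\Theta$. \qed

\subsection{Proof of Theorem~\ref{thm:mis}}\label{app:mis}

Both extensions use the following deterministic variant of Lemma~\ref{lem:conf}.

\begin{lemma}\label{lem:robust}
Suppose that $\ell_t\le\beta$ on $\cR_{2k}$. Let $D\ge1$, let $\Theta,\hat\Theta\in D\cR_k$, and let $y=X_t\Theta+\eta_{<t}+b$ for an arbitrary vector $b$. If $\|y-X_t\hat\Theta\|\le\|y-X_t\Theta\|$, then
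\[
\|\hat\Theta-\Theta\|_t^2\le16D\beta+16\|b\|^2+4MD^2 .
\]
\end{lemma}

\begin{proof}
Let $\Delta=\hat\Theta-\Theta$ and $v=X_t\Delta$. The bound $\ell_t(\Delta/(2D))\le\beta$ gives $2\langle\eta_{<t},v\rangle\le4D\beta+\frac12\|v\|^2$. Hence
\[
\|v\|^2\le2\langle\eta_{<t},v\rangle+2\langle b,v\rangle\le\big(4D\beta+\tfrac12\|v\|^2\big)+\big(4\|b\|^2+\tfrac14\|v\|^2\big).
\]
Rearrange and add $\|\Delta\|_F^2\le4MD^2$.
\end{proof}

For Theorem~\ref{thm:mis}, take $D=1$ and $b=(f_i(x_{s,i})-x_{s,i}^\top\theta_i)_{s<t,\,i\in[M]}$, so that $\|b\|^2\le MT\zeta^2$. On the event of Lemma~\ref{lem:uniform} we get $\Theta\in\cC_t$ for all $t$. Appendix~\ref{app:main} then bounds the regret measured with the linear rewards. Passing to the $f_i$ adds at most $2\zeta$ per task and step. \qed

\section{Proof of Theorem~\ref{thm:rl}}\label{app:rl}

We use two standard facts. Hoeffding's lemma states that a centered variable $z\in[-1,1]$ satisfies $\E e^{uz}\le e^{u^2/2}$. Azuma's inequality states that a sum of $m$ martingale differences, each at most $c$ in absolute value, exceeds $c\sqrt{2m\log(1/\delta)}$ with probability at most $\delta$.

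\subsection{Estimation Error}

As in Appendix~\ref{app:uniform}, write each member of $\cP_{h+1}$ as $DBW$, now with $(B,W)\in[-1,1]^{k(d+M)}$. Cut this cube into $n^{k(d+M)}$ cells of side $2/n$, and keep one member of $\cP_{h+1}$ from each occupied cell. A matrix $\Theta'\in\cP_{h+1}$ and its representative $\Theta''$ differ by at most $4Dk/n$ in each entry. Their columns are therefore within distance $T^{-1/2}$, and
\[
|z_{ht}^i(\Theta')-z_{ht}^i(\Theta'')|\le2T^{-1/2}.
\]

Fix $h$ and a representative $\Theta''$. By Hoeffding's lemma, the noises $z_{ht}^i(\Theta'')$ satisfy Assumption~\ref{as:noise} with $F_{t-1}=\cF_{ht}$. Apply Lemma~\ref{lem:uniform} with failure probability $\delta/(2Hn^{k(d+M)})$. With probability at least $1-\delta/2$, its conclusion holds with $\beta'$ in place of $\beta$ for every $h$ and every representative. We work on this event.

For any $\Theta'\in\cP_{h+1}$, the vector of regression targets equals
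\[
X_{ht}\Gamma_h(\Theta')+\big(z_{hj}^i(\Theta'')\big)_{j<t,\,i\in[M]}+b,
\qquad \|b\|_\infty\le\cI+2T^{-1/2}.
\]
Lemma~\ref{lem:robust} now gives
\begin{equation}\label{eq:rlconf}
\|\hat\Theta_{ht}(\Theta')-\Gamma_h(\Theta')\|_{ht}^2\le\alpha
\qquad\text{for all }h\in[H],\ t\in[T],\ \Theta'\in\cP_{h+1}.
\end{equation}

\subsection{Optimism}

Set $\Theta^\circ_{H+1}=0$ and $\Theta_h^\circ=\Gamma_h(\Theta_{h+1}^\circ)$. By \eqref{eq:rlconf}, this sequence satisfies \eqref{eq:feasible} in every episode. Bellman operators do not increase sup-norm distances. By backward induction and Assumption~\ref{as:ibe}, the action-value function given by column $i$ of $\Theta_1^\circ$ is thus within $H\cI$ of $Q_1^{i*}$. Since the algorithm maximizes over feasible sequences,
\begin{equation}\label{eq:optimism}
\sum_iV_1^{i*}(s_{1t}^i)\le\sum_iV_{\bar\theta_{1t}^i}(s_{1t}^i)+HM\cI .
\end{equation}

\subsection{Regret Bound}

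Let $g_{ht}=\sum_i(V_{\bar\theta_{ht}^i}-V_h^{\pi_t^i})(s_{ht}^i)$, so that $|g_{ht}|\le2DM$ and $g_{H+1,t}=0$. Let $\Delta_{ht}=\bar\Theta_{ht}-\Gamma_h(\bar\Theta_{h+1,t})$, with columns $\Delta_{ht}^i$. By \eqref{eq:feasible} and \eqref{eq:rlconf}, $\|\Delta_{ht}\|_{ht}^2\le4\alpha$. The actions are greedy, so the Bellman equation for $\pi_t^i$ and Assumption~\ref{as:ibe} give
\begin{align*}
g_{ht}&=\sum_i\big(Q_{\bar\theta_{ht}^i}-\cT_h^iQ_{\bar\theta_{h+1,t}^i}\big)(s_{ht}^i,a_{ht}^i)+\E[g_{h+1,t}\mid\cF_{ht}]\\
&\le M\cI+\sum_i\phi(s_{ht}^i,a_{ht}^i)^\top\Delta_{ht}^i+g_{h+1,t}+\xi_{ht},
\end{align*}
where $\xi_{ht}=\E[g_{h+1,t}\mid\cF_{ht}]-g_{h+1,t}$. Sum over $h$ and $t$, apply \eqref{eq:potential} with $L=\alpha$ for each $h$, and use \eqref{eq:optimism}:
\[
\Reg(T)\le HMT\cI+\sum_tg_{1t}\le2HMT\cI+H\sqrt{8\alpha MdT\log(1+T/d)}+\sum_{t,h}\xi_{ht}.
\]
In chronological order, the $\xi_{ht}$ are $HT$ martingale differences bounded by $4DM$. By Azuma's inequality, their sum is at most $4DM\sqrt{2HT\log(2/\delta)}$ with probability at least $1-\delta/2$. \qed

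\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Below, the adversary \emph{forces} an action by offering no other.

\subsection{Noise Shared Across Tasks}

Let $k=2$, $M=d$, $T=2d^2$ and $\theta_i=e_1$ for all $i$. In the first $d^2$ steps, force each basis vector $d$ times, in the same order in all tasks. At each of these steps, give all tasks the same fresh $\mathcal N(0,1)$ noise.

Every task then has the same vector of average rewards $\bar y\sim\mathcal N(e_1,I/d)$. Let $u$ be its projection onto the unit ball, and let $x=(e_1-u)/2$. As $d\to\infty$, $\|\bar y\|\to\sqrt2$ and $e_1^\top\bar y\to1$ in probability. So with probability tending to one, $\|u\|=1$ and
\[
x^\top e_1=-x^\top u=(1-e_1^\top u)/2\ge1/8 .
\]
Assume this holds. In the remaining steps, offer $\{0,x\}$ to every task, without noise.

A task that has played $x$ exactly $m$ times has squared loss $d\|\theta-\bar y\|^2+m(x^\top(\theta-e_1))^2$, up to a constant. The unique minimizer over the unit ball lies in the span of $e_1$ and $u$. The matrix of these minimizers thus has rank at most $2$, and it equals $\hat\Theta_t$. On the unit ball, $\|\theta-\bar y\|^2\ge\|u-\bar y\|^2+\|\theta-u\|^2$. Comparing the loss of $\hat\theta_{t,i}$ with that of $u$ therefore gives $d\|\hat\theta_{t,i}-u\|^2\le4m$.

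Call a task \emph{fresh} while $m\le d/1024$. A fresh task has $x^\top\hat\theta_{t,i}\le-1/16$. It plays $x$ only if $x^\top\tilde\theta_{t,i}\ge0$. Since $\Lambda_{t,i}\succeq dI$, it then contributes at least $d/256$ to $\|\tilde\Theta_t-\hat\Theta_t\|_t^2$. So at most $256L/d$ fresh tasks play $x$ at any step, and this is at most $d/4$ for large $d$.

Consider the first $J=\lfloor d^3/(2^{20}L)\rfloor\le d^2$ steps in which $x$ is offered. During them, at most $(256LJ/d)/(d/1024)\le d/4$ tasks cease to be fresh. At each of these steps, at least $d/2$ tasks therefore play $0$. The regret is at least $Jd/16=\Omega(d^4/L)$. \qed

\subsection{The Radius Without the Logarithm}

Let $k=1$, $d=2$, $T=M^4$, $\theta_1=(1/2,1/2)$ and $\theta_i=0$ for $i\ge2$. For large $M$ we have $L_0\le49M$. By the law of the iterated logarithm, a simple random walk $S(m)$ almost surely satisfies $S(m)^2\ge200m$ for some $m\ge1$. Choose a constant $m_0$ such that this happens by time $m_0$ with probability at least $3/4$. There are three phases.
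\begin{enumerate}
\item The first phase lasts $m_0$ steps. In each task $i\ge2$, force $e_1$ with independent random signs as noise. Stop once the reward sum $S_i$ and the number of plays $m_i\ge1$ satisfy $S_i^2\ge200m_i$, and force $0$ for the rest of the phase. In task $1$, force $0$ throughout.
\item For $M^3$ steps, force $e_1$ in task $1$ and $e_2$ in the other tasks.
\item In the remaining steps, offer $\{e_1/2,e_2\}$ in task $1$ and force $0$ in the other tasks.
\end{enumerate}
There is no noise apart from the random signs. With probability tending to one, at least $M/2$ tasks meet the stopping condition, so that $\sum_{i\ge2}S_i^2/m_i\ge100M$. Assume this holds.

Consider a step of the third phase before which task $1$ has never played $e_2$. The matrix with columns $(1/2,0)$ and $(S_i/m_i,0)$, $i\ge2$, lies in $\cR_1$ and minimizes the loss among all matrices. The only entry not determined by the data is the second entry of column $1$, and the rank constraint forces it to be zero. So this matrix is $\hat\Theta_t$.

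Let $A\in\cC_t$ have columns $(\mu_i,\nu_i)$. Then
\[
\sum_{i\ge2}m_i(\mu_i-S_i/m_i)^2+M^3\sum_{i\ge2}\nu_i^2+M^3(\mu_1-1/2)^2\le49M .
\]
The triangle inequality gives $\sum_{i\ge2}m_i\mu_i^2\ge(10-7)^2M$, so $|\mu_j|\ge3/\sqrt{m_0}$ for some $j\ge2$. Also $|\nu_j|\le7/M$ and $|\mu_1-1/2|\le7/M$. Since $A$ has rank one, $\nu_1=\mu_1\nu_j/\mu_j=O(1/M)$.

For large $M$, every $A\in\cC_t$ therefore strictly prefers $e_1/2$ to $e_2$ in task $1$. By induction, that task never plays $e_2$. It loses $1/4$ at each step of the third phase, so the regret is $\Omega(M^4)$. \qed

\end{document}
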